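# THE HULL OF A UNIVARIATE FARKAS IDENTITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given polynomials $f,g_1,\dots,g_n$ with rational coefficients, we study the set of vectors $(Q_1(1),\dots,Q_n(1))$, where the $Q_j$ are polynomials with nonnegative real coefficients and $f=\sum_j Q_jg_j$. For the binomials of Lasserre's discrete Farkas lemma, this set is the integer hull of a polytope. We determine which *bounded* sets occur for general data. Up to rational affine equivalence, they are exactly the bounded convex hulls of recursively enumerable sets of rational points. One variable suffices, and in dimension $d$ so does a fixed list of $d+1$ polynomials $g_j$. In particular, there is a single $g\in\mathbb Z[z]$ for which the positive values of $\sup\{Q(1)\mid Q\ge0,\ gQ\le f\}$, with $f\in\mathbb Q[z]$ and coefficientwise inequalities, are exactly the positive left-computable reals.

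## 1. Introduction

Let $A\in\mathbb N^{m\times n}$ have nonzero columns $A_j$, let $b\in\mathbb N^m$, and consider the identity

$$z^b-1=\sum_{j=1}^n Q_j(z)\,(z^{A_j}-1),\tag{1.1}$$

whose unknown *weights* $Q_j$ are polynomials with nonnegative real coefficients. Lasserre [6], [7, Theorem 2.1] showed that (1.1) is solvable exactly when $Ax=b$ has a solution in $\mathbb N^n$, and he bounded the degrees of the weights. He also showed [7, Theorem 3.3] that the vectors $(Q_j(1,\dots,1))_j$ form the integer hull of $\{x\ge 0\mid Ax=b\}$, and he obtained the inequalities of this hull from an explicit polyhedral cone.

As noted in [7, §2.2(c)], (1.1) is an ideal membership problem with nonnegative weights. That problem makes sense for any $f,g_1,\dots,g_n\in\mathbb Q[z_1,\dots,z_m]$, and so does the convex set

$$\mathrm H(f,g):=\Big\{(Q_j(1,\dots,1))_{j=1}^n\ \Big|\ f=\sum_{j=1}^nQ_jg_j;\quad Q_j\in\mathbb R_+[z_1,\dots,z_m]\Big\},\tag{1.2}$$

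which we call the *hull* of the identity. We ask which convex sets are hulls.

Earlier work on such identities mostly concerns solvability. Without sign conditions there are classical degree bounds; see Mayr and Meyer [8]. With nonnegative *integer* coefficients, Narendran [11] proved that systems of univariate identities are undecidable. For the homogeneous problem, Einsiedler, Mouat and Tuncel [3] gave a criterion for the existence of nonzero nonnegative weights, and Dong [2] gave a polynomial-time algorithm for one univariate equation.

When $m=1$, the coefficients of the weights form a trajectory of a linear system with linear constraints. For linear control systems, Fijalkow et al. [4] proved that reachability is undecidable with certain nonconvex control sets. With polytopes of controls, they proved it as hard as the Positivity problem and exhibited reachable sets with infinitely many faces. Termination of linear constraint loops from all initial states was recently shown to be decidable over the reals [12] and undecidable over the integers [13]. We know of no earlier description of the sets (1.2).

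**Contribution.** Call a set $K\subseteq\mathbb R^d$ *enumerable* if it is the convex hull of a recursively enumerable, possibly empty, subset of $\mathbb Q^d$. Rational polytopes are enumerable, and so is the open unit ball. It is easy to see that every bounded hull is enumerable. We prove that there is no other restriction, even for $m=1$.

More precisely, for every $d\geq1$ there are fixed $g_1,\dots,g_d\in\mathbb Z[z]$ such that every enumerable $K\subseteq[1,2]^d$ equals

$$\Big\{(Q_1(1),\dots,Q_d(1))\ \Big|\ \sum_{l=1}^dQ_lg_l\le f;\quad Q_l\in\mathbb R_+[z]\Big\}\tag{1.3}$$

for some $f\in\mathbb Q[z]$, the inequality being coefficientwise. Counting the slack, this uses $d+1$ weights, which is the minimum for a set of dimension $d$. With one more weight, and generators depending on $K$, the left-hand side can be taken to be $z^b-1$, as in (1.1).

For $d=1$ we obtain a characterization of optimal values by computability. It resembles the theorem of Hochman and Meyerovitch [5] on entropies of shifts of finite type, which however requires at least two dimensions.

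The proof has two steps. We first build a system of identities whose solutions are exactly the mixtures of certain finite initial segments of one infinite computation. We then pack this system into a single inequality. The first step uses the arithmetic encoding of counter machines due to Minsky [9] and Conway [1]. It also uses the familiar device of placing states on a parabola to exclude unwanted convex combinations; see, e.g., Monniaux [10].

## 2. Notation and preliminary results

We write $\mathbb R_+[w]$ for the polynomials in $w$ with nonnegative coefficients. Inequalities between polynomials are coefficientwise, and $\|h\|_1$ is the sum of the absolute values of the coefficients of $h$. The bracket $[\,\cdot\,]$ equals $1$ if the enclosed statement holds and $0$ otherwise. A real number is *left-computable* if it is the supremum of a recursively enumerable set of rationals.

For $\xi\in\mathbb R$ put $v(\xi):=(1,\xi,\xi^2)$ and $\Delta(\xi):=\operatorname{diag}(1,\xi,\xi^2)$, so that $\Delta(\xi)v(\zeta)=v(\xi\zeta)$. Let

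$$\mathcal C:=\{y=(y_0,y_1,y_2)\in\mathbb R^3\mid 0\le y_1\le y_0/4;\quad 0\le y_2\le y_0/16\}.$$

We call $|y|:=y_0$ the *mass* of $y\in\mathcal C$. The cone $\mathcal C$ contains $v(\xi)$ for $0\le\xi\le1/4$, and its only element of mass zero is $0$.

### 2.1. Preliminary result

We begin with systems of identities.

**Theorem 2.1.** *For every $d\ge1$ there is a matrix $G$ with entries in $\mathbb Q[w]$ and the following property. From a program enumerating a set $S\subseteq\mathbb Q^d\cap[1,2]^d$, one can compute a rational vector $F$ such that the system*

$$G\begin{bmatrix}Z\\X\end{bmatrix}=F,\qquad Z=(Z_1,\dots,Z_d),\tag{2.1}$$

*with all unknowns in $\mathbb R_+[w]$, satisfies:*

(i) *In every solution the $Z_l$ are constants, and $Z\in\operatorname{conv}S$.*

(ii) *Every point of $\operatorname{conv}S$ is obtained from a solution whose coefficients all lie in $[0,2]$.*

The proof is given in §2.3, once the system has been described.

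### 2.2. Discussion

(a) Only enumerable sets can be expected. Restricting the weights in (1.2) to degree at most $s$ gives a rational polyhedron $\mathrm H_s$ that can be computed from $s$, and $\mathrm H(f,g)$ is the increasing union of the $\mathrm H_s$. If a coordinate projection of $\mathrm H(f,g)$ is bounded, then the projections of the $\mathrm H_s$ are polytopes. Listing their vertices shows that the projection of $\mathrm H(f,g)$ is enumerable.

(b) A *counter machine* has finitely many counters with values in $\mathbb N$ and finitely many instructions. An instruction either increments a counter and jumps, or tests a counter, decrements it if it is positive, and jumps according to the outcome. Such machines can carry out any algorithm; see Minsky [9].

We fix one machine, depending only on $d$, some of whose instructions carry a label from $\{*,0,1,\dots,d\}$. Its steps are numbered $j=0,1,\dots$. Let $\mu_l(j)$ be the number of steps $j'\le j$ with label $l$, and put $\mu(j):=(\mu_0(j),\dots,\mu_d(j))$.

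The input is the code of a program enumerating $S$, and step $0$ has label $*$. The machine then simulates the program. Whenever a point $x$ is printed, it finds a positive integer $\lambda$ such that $\lambda(1,x)$ is integral and dominates the current $\mu$. It executes labelled instructions until $\mu=\lambda(1,x)$, and then one instruction labelled $*$. All other steps are unlabelled, and if the program stops the machine loops forever. Thus $\mu(0)=0$, and at every later step with label $*$,

$$\mu(j)=\mu_0(j)\,(1,x)\quad\text{with }\mu_0(j)\ge1,\ x\in S.\tag{2.2}$$

Every $x\in S$ occurs in this way.

Following Conway [1], assign distinct primes to the counters and to the instructions, and let $N$ be their product. Encode step $j$ by the integer $\nu_j$, the product of the prime of the current instruction and of the counter primes raised to the counter values. The residue $i_j:=\nu_j \bmod N$ determines the current instruction and which counters vanish. Hence there are positive rationals $\alpha_i$, $i\in\mathbb Z/N\mathbb Z$, independent of the input, with

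$$\nu_{j+1}=\alpha_{i_j}\nu_j\qquad (j\ge0).$$

Likewise, there are fixed sets of residues $\Sigma_*,\Sigma_0,\dots,\Sigma_d$ such that step $j$ has label $l$ exactly when $i_j\in\Sigma_l$.

Choose a positive integer $L$ with all $L/\alpha_i$ integral, and put $\theta:=4^{-L}$ and $\rho_i:=4^{L/\alpha_i}\ge4$. Define times $t_0:=0$ and $t_{j+1}:=t_j+\nu_{j+1}$. Then

$$\rho_{i_j}^{\,t_{j+1}-t_j}\,\theta^{\nu_j}=1.\tag{2.3}$$

(c) For $i\in\mathbb Z/N\mathbb Z$ and $t\in\mathbb N$, take unknown vectors $R^i_t,U^i_t,J^i_t\in\mathcal C$ and unknown scalars $e^i_t,h_t\ge0$. Only finitely many may be nonzero, and terms with index $t=-1$ are zero. We impose, for all $i$ and $t$,

$$R^i_t+e^i_t\,v(1)=\Delta(\rho_i)\,(R^i_{t-1}+J^i_{t-1}),\tag{2.4}$$

$$U^i_t+J^i_t=\Delta(\theta)\big(U^{i-1}_{t-1}+[i=1]\,h_{t-1}v(1)\big)+[t=0,\ i=i_0]\,v(\theta^{\nu_0}),\tag{2.5}$$

$$\sum_i|J^i_t|\le\sum_ie^i_t+[t=0],\tag{2.6}$$

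$$\sum_i|U^i_t|\le\sum_i|R^i_t|,\tag{2.7}$$

$$\sum_{i\notin\Sigma_*}|J^i_t|\le h_t\le\sum_i|J^i_t|.\tag{2.8}$$

The input appears only in the last term of (2.5).

One may think of $R^i$ as a countdown and of $U$ as a stopwatch. Mass $e^i_t$ leaves the countdown when it expires. The stopwatch reading $J$ then starts the next countdown, and a new stopwatch starts with mass $h_t$.

The difficulty is that linear constraints seem to let a fraction of the mass leave early. The next proposition shows that this always makes the system infeasible later. The computation can nevertheless be stopped, in whole or in part, by giving less mass to a new stopwatch.

Call a sequence $1=\gamma_0\ge\gamma_1\ge\cdots$ *admissible* if it is eventually zero and $\gamma_{j+1}=\gamma_j$ whenever step $j$ does not have label $*$.

**Proposition 2.2.** (a) *For every solution of (2.4)–(2.8) there is an admissible sequence such that $J^{i_j}_{t_j}=\gamma_jv(\theta^{\nu_j})$ for all $j$, and all other $J^i_t$ vanish.*

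(b) *Every admissible sequence arises from a solution whose entries and slacks all lie in $[0,1]$.*

*Proof.* (a) Put $\gamma_0:=1$ and $\gamma_{j+1}:=h_{t_j}$. We show by induction on $j$ that

$$R^i_{t_j}=U^i_{t_j}=0,\qquad J^i_{t_j}=[i=i_j]\,\gamma_jv(\theta^{\nu_j})\qquad\text{for all } i.\tag{2.9}$$

For $j=0$ this follows from (2.4), (2.7) and (2.5), in that order.

Assume (2.9), and write $s:=t_j$, $s':=t_{j+1}$ and $a:=i_j$. For $s\le t\le s'$ define

$$\kappa_t:=\rho_a^{\,s'-t},\qquad \ell_t(y):=y_0-2\kappa_ty_1+\kappa_t^2y_2,\qquad\omega_t:=1+\kappa_t^2/16.$$

Then $\omega_t$ decreases with $t$, and

$$\ell_t(v(\xi))=(1-\kappa_t\xi)^2,\qquad \ell_t(\Delta(\rho_a)y)=\ell_{t-1}(y),\qquad \ell_t(y)\le\omega_t|y|\quad(y\in\mathcal C).$$

Put $Y^i_t:=R^i_t+J^i_t$ and

$$\Phi_t:=\ell_t(Y^a_t)+\omega_t\sum_{i\ne a}|Y^i_t|.$$

By (2.3) and (2.9), $\Phi_s=0$. For $s<t<s'$, equation (2.4) gives

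$$\ell_t(Y^a_t)=\ell_{t-1}(Y^a_{t-1})-(\kappa_t-1)^2e^a_t+\ell_t(J^a_t),\qquad |Y^i_t|=|Y^i_{t-1}|-e^i_t+|J^i_t|.$$

Using (2.6) and then $\kappa_t\ge4$, we obtain

$$\begin{aligned}\Phi_t&\le\Phi_{t-1}-(\kappa_t-1)^2e^a_t+\omega_t\Big(\sum_i|J^i_t|-\sum_{i\ne a}e^i_t\Big)\\&\le\Phi_{t-1}-\big((\kappa_t-1)^2-\omega_t\big)e^a_t\ \le\ \Phi_{t-1}-7e^a_t.\end{aligned}$$

On the other hand $\kappa_{s'}=1$, so $\ell_{s'}(v(1))=0$, and $\ell_{s'}(y)\ge|y|/2$ on $\mathcal C$. Applying (2.4) at time $s'$ yields

$$\tfrac12|R^a_{s'}|\ \le\ \ell_{s'}(R^a_{s'})\ =\ \ell_{s'-1}(Y^a_{s'-1})\ \le\ \Phi_{s'-1}\ \le\ -7\sum_{s<t<s'}e^a_t.$$

Therefore $R^a_{s'}=0$, and $e^a_t=0$ for $s<t<s'$.

Now let $s<t<s'$, and suppose that $Y^i_{t-1}=0$ for all $i\ne a$, as is the case for $t=s+1$. By (2.4), $R^i_t$ and $e^i_t$ vanish for $i\ne a$. Hence (2.6) gives $J^i_t=0$ for all $i$, and (2.8) gives $h_t=0$. In particular $Y^i_t=0$ for $i\neq a$, so these conclusions hold throughout $s<t<s'$.

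It follows that $R^i_{s'}=0$ for all $i$, and then $U^i_{s'}=0$ by (2.7). Iterating (2.5) gives

$$U^i_t+J^i_t=[\,i\equiv t-s \bmod N\,]\;\gamma_{j+1}\,v(\theta^{t-s})\qquad(s<t\le s').\tag{2.10}$$

Since $s'-s=\nu_{j+1}$, this proves (2.9) for $j+1$. We have also shown that $J$ vanishes strictly between $t_j$ and $t_{j+1}$. The sequence $(\gamma_j)$ is admissible by (2.8) and finiteness of the support.

(b) For every $j$, with $s,s',a$ as above, put

$$J^a_s:=\gamma_jv(\theta^{\nu_j}),\qquad h_s:=\gamma_{j+1},\qquad e^a_{s'}:=\gamma_j.$$

For $s<t<s'$, put $R^a_t:=\gamma_jv(\rho_a^{\,t-s'})$ and let $U^i_t$ be the right-hand side of (2.10). Set all other entries to zero. The vectors lie in $\mathcal C$, since each argument of $v$ is at most $1/4$. Equations (2.4) and (2.5) hold by (2.3) and (2.10). Inequalities (2.6)–(2.8) hold by admissibility. All entries and slacks are at most $1$ because $\gamma_j\le1$. $\square$

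### 2.3. Proof of Theorem 2.1

Turn (2.6)–(2.8), and the inequalities defining $\mathcal C$, into equations by adding slacks. Replace each scalar sequence by its generating polynomial in $w$. The shift $t\mapsto t-1$ becomes multiplication by $w$, so we obtain finitely many linear equations over $\mathbb Q[w]$.

Put $Z_0:=1$, and add unknowns $Z_l,Z'_l,V_l\in\mathbb R_+[w]$ subject to

$$Z_l+Z'_l=2\quad(1\le l\le d),\qquad \sum_t\sum_{i\in\Sigma_l}|J^i_t|\,w^t+(1-w)V_l=Z_l\quad(0\le l\le d).\tag{2.11}$$

The resulting system has the form (2.1), and only $F$ depends on the input.

(i) The first equations of (2.11) force the $Z_l$ to be constants. Setting $w=1$ in the others, Proposition 2.2(a) and summation by parts give

$$(1,Z_1,\dots,Z_d)=\sum_j(\gamma_j-\gamma_{j+1})\,\mu(j).\tag{2.12}$$

Only steps with label $*$ contribute, so $Z\in\operatorname{conv}S$ by (2.2).

(ii) Let $x\in\operatorname{conv}S$. By (2.2) we can write $(1,x)=\sum_jc_j\mu(j)$, a finite sum over steps $j>0$ with label $*$, where $c_j\ge0$. Since $\mu_0(j)\ge1$ at these steps, $\sum_jc_j\le1$. Put $c_0:=1-\sum_{j>0}c_j$ and $\gamma_j:=\sum_{j'\ge j}c_{j'}$. This sequence is admissible, and it satisfies (2.12) with $Z=x$ because $\mu(0)=0$.

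Take the solution given by Proposition 2.2(b), put $Z'_l:=2-x_l$, and let the coefficient of $w^t$ in $V_l$ be $\sum_{t'>t}\sum_{i\in\Sigma_l}|J^i_{t'}|$. Then (2.11) holds, and all coefficients lie in $[0,2]$. $\square$

## 3. Main result

In §3.1 we replace the system (2.1) by one inequality, and in §3.2 we characterize the hulls. The left-hand side $z^b-1$ is treated in §3.3, and optimal values in §3.4.

### 3.1. A single inequality

Let $S$ be as in Theorem 2.1 and put $K:=\operatorname{conv}S$. All unknowns of (2.1) except $Z_2,\dots,Z_d$ will be interleaved into one polynomial. We first add four unknowns and one equation, which tie a value of that polynomial to $Z_1$.

Denote the unknowns other than $Z_2,\dots,Z_d$ by $X_0,\dots,X_{p-1}$, where $X_0,X_1,X_2,X_{p-1}$ are the new ones and $X_3=Z_1$. Let $q$ be the number of equations, including the new one, and put

$$k:=4pq,\qquad\eta(w):=1-2^kw,\qquad\delta:=1/(16p).$$

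The new equation is

$$\delta\sum_{r=0}^{p-1}2^{-r}X_r+\eta X_2=X_3.\tag{3.1}$$

Write the enlarged system as

$$\sum_{r=0}^{p-1}G_{jr}X_r+\sum_{l=2}^dH_{jl}Z_l=F_j\qquad(0\le j<q).\tag{3.2}$$

**Lemma 3.1.** *For every $x\in K$ there are $T\ge2$ and a solution of (3.2) in $\mathbb R_+[w]$, of degree at most $T$, with $(X_3,Z_2,\dots,Z_d)=x$ and such that:*

- *$X_0=X_{p-1}=4p\,(1+w+\dots+w^T)$;*
- *$X_1$ is a constant in $[0,64p]$;*
- *all other unknowns have their coefficients in $[0,2]$.*

*Proof.* Start from the solution of Theorem 2.1(ii), let $T\ge2$ bound its degree, and define $X_0,X_{p-1}$ as stated. It remains to satisfy (3.1).

The coefficient $\sigma_t$ of $w^t$ in $\delta\sum_{r\ne1,2}2^{-r}X_r$ lies in $[0,1/2]$. Define $X_2=\sum_tu_tw^t$ by $u_t:=0$ for $t\ge T$ and

$$u_{t-1}:=2^{-k}\big(\sigma_t+(1+\delta/4)u_t\big)\qquad(1\le t\le T).$$

Backward induction gives $0\le u_t\le1/4$. With $X_1$ constant, (3.1) then holds in every positive degree. In degree zero it requires

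$$X_1=2\delta^{-1}\big(x_1-\sigma_0-(1+\delta/4)u_0\big),$$

which lies in $[0,64p]$ because $1\le x_1\le2$. $\square$

From now on $w=z^k$. Equation $j$ of (3.2) will occupy the exponents congruent to $a_j:=2pj+p-1$ modulo $k$. Put

$$I:=\{a_j\mid0\le j<q\},\qquad W:=\{a_j-r\mid 0\le j<q,\ 0\le r<p\}.$$

The $pq$ numbers $a_j-r$ are distinct. Choose positive integers $D\ge2$ and $\Gamma$ with $D\ge\deg G_{jr}+2$ and $\Gamma\ge2\|\eta G_{jr}\|_1$ for all $j,r$. Let

$$\pi(w):=\Gamma\,(1-w-\dots-w^D),\qquad\beta:=64p^2\Gamma+2d.$$

With $a$ ranging over $\{0,\dots,k-1\}$, define

$$\begin{aligned}
\widehat g_1&:=\eta\sum_{j,r}z^{a_j-r}G_{jr}+\pi\sum_{a\notin W}z^a,\\
\widehat g_l&:=\eta\sum_jz^{a_j}H_{jl}+\sum_{a\notin I}z^a\qquad(2\le l\le d),\\
\widehat f&:=\eta\sum_jz^{a_j}F_j+\beta\,(1+w+\dots+w^{D+1})\sum_{a\notin I}z^a.
\end{aligned}$$

Only $\widehat f$ depends on $S$, and its degree is less than $k(D+2)$. All these polynomials are positive at $z=1/2$, since $\eta(2^{-k})=0$ and $\pi(2^{-k})>0$.

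**Proposition 3.2.** *The set $K$ consists exactly of the vectors $(Q_1(\frac12),\dots,Q_d(\frac12))$ with first coordinate multiplied by $\delta$, where $Q_1,\dots,Q_d\in\mathbb R_+[z]$ satisfy*

$$\sum_{l=1}^dQ_l\,\widehat g_l\le\widehat f.\tag{3.3}$$

*Proof.* Suppose that (3.3) holds, with slack $Q_0\in\mathbb R_+[z]$. Define a linear functional on $\mathbb R[z]$ by

$$\Lambda\Big(\sum_tc_tz^t\Big):=\sum_{t\bmod k\,\in\,I}2^{-t}c_t.$$

Since $\Lambda(wh)=2^{-k}\Lambda(h)$ for every $h$, this functional vanishes on all multiples of $\eta$. Consequently $\Lambda(\widehat f)=0$, and $\Lambda(z^t\widehat g_l)\ge0$ for all $t$ and $l$. For $l=1$, equality holds exactly when $I-t\subseteq W$ modulo $k$. For $l\ge2$, it holds exactly when $I-t\subseteq I$ modulo $k$.

Suppose that $I-t\subseteq W$ modulo $k$, and let $a\in W$ be congruent to $a_0-t$. Then $a_{q-1}-t$ is congruent to $a+2p(q-1)$, which is less than $k$ and so must belong to $W$. As $\max W=2p(q-1)+p-1$, we get $a\le p-1$. Hence $t\bmod k=p-1-a$ lies in $\{0,\dots,p-1\}$. If moreover $I-t\subseteq I$, then $a=p-1$, so $k$ divides $t$.

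Apply $\Lambda$ to $Q_0+\sum_lQ_l\widehat g_l=\widehat f$. Every term on the left is nonnegative, so every term vanishes. Thus $Q_0$ has no exponent congruent to an element of $I$, and

$$Q_1=\sum_{r=0}^{p-1}z^rX_r(w),\qquad Q_l=Z_l(w)\quad(2\le l\le d)\tag{3.4}$$

for some $X_r,Z_l\in\mathbb R_+[w]$. Comparing the terms with exponent congruent to $a_j$ gives equation $j$ of (3.2), multiplied by $z^{a_j}\eta$. So (3.2) holds.

By Theorem 2.1(i), $(X_3,Z_2,\dots,Z_d)$ is a constant vector in $K$. Evaluating (3.1) at $w=2^{-k}$ gives $\delta Q_1(1/2)=X_3$. This proves one inclusion.

Conversely, let $x\in K$. Take the solution of Lemma 3.1 and define the $Q_l$ by (3.4). They have the required values at $1/2$. By (3.2), inequality (3.3) holds with equality at all exponents congruent to an element of $I$.

Fix $a\in\{0,\dots,k-1\}\setminus I$. The terms of $Q_1\widehat g_1$ with exponent congruent to $a$ add up to

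$$z^a\sum_{r=0}^{p-1}w^{[r>a]}\,\varphi_r(w)X_r(w),\tag{3.5}$$

where $\varphi_r=\pi$ if $(a-r)\bmod k\notin W$, and otherwise $\varphi_r$ is one of the polynomials $\eta G_{jr'}$.

At least one of $\varphi_0,\varphi_{p-1}$ equals $\pi$. Indeed, if $a\in W\setminus I$, then $a\bmod 2p\le p-2$. In that case $(a-p+1)\bmod 2p>p$, whereas every element of $W$ has remainder less than $p$ modulo $2p$, and $2p$ divides $k$.

We now bound the coefficient of $z^aw^t$ in three ranges.

- *$t\le D+1$.* Each summand of (3.5) contributes at most $64p\,\Gamma$, and each $Q_l\widehat g_l$ with $l\ge2$ contributes at most $2$. The total is at most $\beta$, the corresponding coefficient of $\widehat f$. For larger $t$, neither $X_1$ nor $Q_2,\dots,Q_d$ contributes.

- *$D+2\le t\le T+D$.* The coefficients of $\pi\cdot(1+\dots+w^T)$ in degrees $D+1,\dots,T+D$ are at most $-\Gamma$. So one of the summands $r=0,p-1$ contributes at most $-4p\Gamma$, and the other at most $2p\Gamma$. Each remaining summand contributes at most $2\Gamma$. The total is at most $0$.

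- *$t>T+D$.* Summands with $\varphi_r=\eta G_{jr'}$ have degree at most $T+D$ in $w$. In the other summands, only negative coefficients of $\pi$ contribute. The total is again at most $0$.

This proves (3.3). $\square$

### 3.2. The hull

**Theorem 3.3.** *For every $d\ge1$ there are $g_1,\dots,g_d\in\mathbb Z[z]$ and an integer $d^*$ such that, for every $K\subseteq[1,2]^d$, the following are equivalent:*

(i) *$K$ is enumerable.*

(ii) *$K$ is the set (1.3) for some $f\in\mathbb Q[z]$ of degree at most $d^*$.*

(iii) *$K$ is a coordinate projection of a hull (1.2) with rational data, in any number of variables.*

*Moreover $g_l(1)>0$ for all $l$, and a polynomial $f$ as in (ii), with $f(1)>0$, can be computed from any program enumerating rational points with convex hull $K$.*

*Proof.* For (i) $\Rightarrow$ (ii), put

$$f(z):=\widehat f(z/2),\qquad g_1(z):=\delta^{-1}\widehat g_1(z/2),\qquad g_l(z):=\widehat g_l(z/2)\quad(l\ge2).$$

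The map $(Q_1,\dots,Q_d)\mapsto(\delta Q_1(z/2),Q_2(z/2),\dots,Q_d(z/2))$ is a bijection from the nonnegative solutions of (3.3) to those of the inequality in (1.3). By Proposition 3.2, the set (1.3) is $K$. Multiplying the inequality by a fixed positive integer makes the $g_l$ integral. The degree bound, the signs at $z=1$ and the computability of $f$ follow from the construction in §3.1.

For (ii) $\Rightarrow$ (iii), add the generator $g_{d+1}:=1$, whose weight is the slack. The implication (iii) $\Rightarrow$ (i) is §2.2(a). $\square$

**Remark 3.4.** With $g_{d+1}=1$, the hull is the graph over $K$ of the affine function $x\mapsto f(1)-\sum_lg_l(1)x_l$. Also, any bounded enumerable set can be moved into $[1,2]^d$ by a rational dilation and translation. So every bounded enumerable subset of $\mathbb R^d$ is equivalent, by a rational affine bijection, to the hull of a univariate identity with $d+1$ weights.

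Fewer weights cannot give a bounded set of dimension $d$. If a univariate hull is nonempty and bounded, then its generators are nonzero. Divide the identity by the largest power of $z-1$ that divides all of them, and set $z=1$. This places the hull in a hyperplane of $\mathbb R^n$.

### 3.3. The left-hand side $z^b-1$

The same sets occur if we keep the left-hand side of (1.1) and change only the generators.

**Corollary 3.5.** *Let $b\ge1$ be an integer and let $K\subseteq[1,2]^d$ be enumerable. There are $\widetilde g_0,\dots,\widetilde g_{d+1}\in\mathbb Q[z]$ such that projection on the coordinates $1,\dots,d$ maps the hull of*

$$z^b-1=\sum_{j=0}^{d+1}P_j\,\widetilde g_j,\qquad P_j\in\mathbb R_+[z],$$

*bijectively onto $K$.*

*Proof.* Take $f,g_1,\dots,g_d$ from Theorem 3.3 and $g_{d+1}=1$. Multiply them all by one positive rational so that $f(1)=1/2$. Put $\psi:=z-z^2+z^3$ and

$$\chi_0:=1-\psi(z)f(z^4),\qquad\chi_j:=\psi(z)g_j(z^4)\quad(j\ge1),\qquad\widetilde g_j:=(z^b-1)\chi_j.$$

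The identity in the statement is equivalent to $1=\sum_jP_j\chi_j$.

Let $\mathrm i=\sqrt{-1}$. Since $\psi(1)=\psi(\mathrm i)=1$, we have $\chi_j(\mathrm i)=\chi_j(1)>0$ for every $j$. Hence any solution satisfies

$$\sum_j\chi_j(1)\big(P_j(1)-\operatorname{Re}P_j(\mathrm i)\big)=0.$$

As the $P_j$ have nonnegative coefficients, this forces $P_j=Q_j(z^4)$ with $Q_j\in\mathbb R_+[z]$. Separating exponents modulo $4$, the identity then holds exactly when $Q_0=1$ and $f=\sum_{j\ge1}Q_jg_j$. Theorem 3.3 and Remark 3.4 complete the proof. $\square$

### 3.4. Identities with two weights

For (1.1), a linear function is optimized over the hull by solving one finite linear program [7, Corollary 3.1]. In one variable this remains true whenever the leading coefficients of the $g_j$ have the same sign, because then $\deg Q_j\le\deg f-\deg g_j$. Without this condition it fails already for the identity $f=Qg+Q_0$.

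**Corollary 3.6.** *There is $g\in\mathbb Z[z]$ with the following properties. For $f\in\mathbb Q[z]$ let*

$$K(f):=\{Q(1)\mid Q\in\mathbb R_+[z];\ gQ\le f\}.$$

(a) *A real number $\alpha>0$ equals $\sup K(f)$ for some $f$ if and only if it is left-computable.*

(b) *No algorithm decides whether $K(f)$ is empty. No computable function of $f$ bounds the least degree of a feasible $Q$, when one exists.*

(c) *No algorithm distinguishes $K(f)=\{1\}$ from $K(f)=[1,2]$, even if one of the two is known to hold.*

(d) *For some $f$, the closure of $K(f)$ is not defined by any recursively enumerable family of rational linear inequalities.*

*Proof.* Let $g$ be the polynomial $g_1$ of Theorem 3.3 for $d=1$.

(a) Every $x\in K(f)$ satisfies $0\le x\le f(1)/g(1)$. So $K(f)$ is enumerable by §2.2(a), and its supremum is left-computable if it is nonempty.

Conversely, $K(\lambda f)=\lambda K(f)$ for rational $\lambda>0$, so we may assume $1<\alpha<2$. If $\alpha$ is left-computable, then $\mathbb Q\cap[1,\alpha)$ is recursively enumerable. Theorem 3.3 gives $f$ with $K(f)=[1,\alpha)$.

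(b) Given a Turing machine, apply Theorem 3.3 to the program that prints $1$ if and when the machine halts. Then $K(f)\neq\emptyset$ exactly when the machine halts. A computable degree bound would reduce this question to a finite linear program.

(c) Use instead the program that prints $1$ at once, and prints $2$ if and when the machine halts.

(d) Take $K(f)=[1,\alpha)$, where $\alpha\in(1,2)$ is left-computable but not computable. A recursively enumerable family of rational inequalities defining $[1,\alpha]$ would approximate $\alpha$ from above, and $\alpha$ would be computable. $\square$

## 4. Conclusion

For the binomials in (1.1), the hull is an integral polytope with an explicit linear description. For general rational polynomials, the bounded hulls are, up to rational affine equivalence, all the bounded enumerable convex sets. This already happens in one variable, with fixed generators and with the least possible number of weights. In particular, neither the degree bound of [7] nor its finite description of the valid inequalities extends to general generators.

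We have not characterized the unbounded hulls, and we do not know whether $d+1$ weights suffice in Corollary 3.5. Our generators also have many terms. It would be interesting to know which hulls occur when every generator is a trinomial.

## References

[1] J.H. Conway. Unpredictable iterations, *Proceedings of the 1972 Number Theory Conference*, University of Colorado, Boulder, 1972, 49–52.

[2] R. Dong. Solving homogeneous linear equations over polynomial semirings, *Proceedings of STACS 2023*; arXiv:2209.13347.

[3] M. Einsiedler, R. Mouat, S. Tuncel. When does a submodule of $(\mathbb R[x_1,\dots,x_k])^n$ contain a positive element?, *Monatsh. Math.* **140** (2003), 267–283.

[4] N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto, J. Worrell. On the decidability of reachability in linear time-invariant systems, *Proceedings of HSCC 2019*; arXiv:1802.06575.

[5] M. Hochman, T. Meyerovitch. A characterization of the entropies of multidimensional shifts of finite type, *Ann. of Math.* **171** (2010), 2011–2038.

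[6] J.B. Lasserre. A discrete Farkas lemma, *Discrete Optim.* **1** (2004), 67–75.

[7] J.B. Lasserre. The integer hull of a convex rational polytope, *Discrete Comput. Geom.* **32** (2004), 129–139.

[8] E.W. Mayr, A.R. Meyer. The complexity of the word problems for commutative semigroups and polynomial ideals, *Adv. Math.* **46** (1982), 305–329.

[9] M.L. Minsky. *Computation: Finite and Infinite Machines*, Prentice-Hall, Englewood Cliffs, 1967.

[10] D. Monniaux. On the decidability of the existence of polyhedral invariants in transition systems, *Acta Inform.* **56** (2019), 385–389.

[11] P. Narendran. Solving linear equations over polynomial semirings, *Proceedings of LICS 1996*, 466–472.

[12] *Termination is decidable for linear constraint loops over the reals*, preprint, arXiv:2612.11770.

[13] *Termination is undecidable for linear constraint loops over the integers*, preprint, arXiv:2612.41275.
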